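\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\ag}{ag}
\newcommand{\M}{\mathcal{M}}

\title{Conflict Resolution with Priorities of Bounded Width\\
in Inconsistent Relational Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consistent query answers over globally preferred repairs when
the priority comes from a partial order of bounded width, such as
timestamps issued by a few unsynchronized clocks. Staworko and Chomicki
proved the problem $\Pi^p_2$-complete for one set of four functional
dependencies, a ground atom, and unrestricted priorities. We consider
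every set of functional dependencies on one relation, every width, and
every polynomial-time query invariant under homomorphic equivalence.
Such queries include Boolean combinations of conjunctive and Datalog
queries, with self-joins but without built-in comparisons. We give a
criterion under which the problem is $\Pi^p_2$-complete, already for two
clocks with four timestamps each, and show that the problem is in co-NP
whenever the criterion fails. For the same queries we obtain a second,
different criterion for unrestricted priorities.
\end{abstract}

\section{Introduction}
A database assembled from several sources often violates its integrity
constraints. It can still be queried by accepting only the answers that
hold in all of its repairs \cite{ArBeCh99}. Staworko and Chomicki
\cite{StCh05} added to this approach a \emph{priority}, which says for
some pairs of conflicting tuples which of the two should survive, and
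used it to select the globally preferred repairs, or $g$-repairs. They
showed that consistent answers over $g$-repairs are $\Pi^p_2$-complete
for a particular set of four functional dependencies and a particular
atomic query.

In their reduction the priority records which literals occur in which
clauses. Priorities met in applications tend to be much simpler. If all
tuples are stamped by one clock and newer tuples win, the problem is
known to be in co-NP \cite{LiKi17,BiBo20}. The next case is that of
several sources, each with its own clock.

\begin{example}\label{ex:intro}
Table~\ref{tab:intro} shows a relation $R(Name,Dept,Mgr)$ with the
dependencies $Name\to Dept$ and $Dept\to Mgr$. Each tuple is annotated
with its site and the local time of its creation. Times from different
sites cannot be compared.
\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|l}
\cline{2-4}
      & Name & Dept & Mgr & \\
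\cline{2-4}
$t_1$ & Ann & A & Kim & site 0, time 1\\
$t_2$ & Ann & B & Lee & site 0, time 2\\
$t_3$ & Joe & B & Max & site 1, time 1\\
$t_4$ & Joe & A & Lee & site 1, time 2\\
\cline{2-4}
\end{tabular}
\caption{\label{tab:intro} An instance stamped by two clocks}
\end{table}
The repairs are $\{t_1,t_3\}$ and $\{t_2,t_4\}$. Neither $t_2$ nor $t_4$
alone justifies giving up the first repair, but together they do. So
$\{t_2,t_4\}$ is the only $g$-repair, and \emph{true} is the preferred
consistent answer to
\[
\exists x,y,z.\;R(Ann,x,z)\land R(Joe,y,z).
\]
\end{example}

We ask for which dependencies, queries, and numbers of clocks the
conclusion of the theorem of \cite{StCh05} holds. The number of clocks
is formalized as the \emph{width} of the partial order inducing the
priority. We work with functional dependencies on one relation and with
\emph{admissible} queries, those computable in polynomial time and
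invariant under homomorphic equivalence. Our contributions are the
following.
\begin{itemize}
\itemsep 0pt
\item A criterion on the dependencies, the admissible query, and the
width, such that the problem is $\Pi^p_2$-complete if it holds and in
co-NP if it fails (Theorem~\ref{thm:main}). Hardness needs only two
clocks with four timestamps each. For the dependencies of
Example~\ref{ex:intro}, \emph{every} admissible query that is not
constant on nonempty consistent instances is co-NP-complete with one
clock and $\Pi^p_2$-complete with two.
\item A corresponding criterion for admissible queries under
unrestricted priorities (Theorem~\ref{thm:free}). The two criteria
differ: some problems are in PTIME for every fixed width and
$\Pi^p_2$-complete without the bound.
\end{itemize}
Both criteria are decidable for Boolean combinations of conjunctive
queries. Inside co-NP we separate PTIME from co-NP-completeness for all
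quantifier-free ground queries, but only for some of the other
admissible queries.

\section{Basic notions and definitions}
The schema has one relation $R$ with attribute set $U$, and values come
from an infinite domain. A set $F$ of functional dependencies is fixed
throughout.

\subsection{Inconsistency and repairs}
We write $S^+$ for the closure of $S\subseteq U$ under $F$. The set $S$
is \emph{closed} if $S^+=S$, \emph{open} otherwise, and a \emph{key} if
$S^+=U$. Two sets of dependencies are equivalent exactly when they have
the same open sets. Let $\ag(t,u)=\{A\in U\mid t.A=u.A\}$. Tuples $t$
and $u$ \emph{conflict}, that is, jointly violate $F$, exactly when
$\ag(t,u)$ is open. A \emph{repair} of an instance $r$ is a maximal
consistent subset of $r$. An \emph{$S$-block} of $r$ is a class of the
relation ``agree on $S$''.

\subsection{Priorities and preferred repairs}
\begin{definition}[$g$-repair \cite{StCh05}]
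A \emph{priority} is an acyclic relation $\prec$ on $r$ that relates
only conflicting tuples. If $t\prec u$, then $u$ \emph{dominates} $t$. A
repair $J$ is a \emph{$g$-repair} if there is no repair $J'\neq J$ such
that each tuple of $J\setminus J'$ is dominated by a tuple of
$J'\setminus J$.
\end{definition}

\begin{definition}[Labeling]
A \emph{labeling} is a map $\lambda$ from $r$ to a finite partial order
$P$. It induces the priority in which $t\prec u$ if $t$ and $u$ conflict
and $\lambda(t)<\lambda(u)$. Its \emph{width} is the largest size of an
antichain of $P$.
\end{definition}
Different tuples may have the same label. The order $P_8$ consists of
the pairs $(\text{clock},\text{time})\in\{0,1\}\times\{0,1,2,3\}$, with
$(a,n)<(a',n')$ if $a=a'$ and $n<n'$. Its width is two.

An \emph{improvement} of a consistent set $J\subseteq r$ is a nonempty
consistent set $I\subseteq r\setminus J$ such that every tuple of $J$
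conflicting with a tuple of $I$ is dominated by some tuple of $I$. To
\emph{apply} it is to delete those tuples from $J$ and add $I$.

\begin{fact}\label{fact:imp}
Let $J\subseteq r$ be consistent.
\begin{enumerate}
\itemsep 0pt
\item $J$ is a $g$-repair if and only if it has no improvement. Applying
improvements repeatedly always leads to a $g$-repair.
\item If $J$ is a $g$-repair, every $u\in r\setminus J$ conflicts with a
tuple of $J$ that $u$ does not dominate. For labelings of width one the
converse also holds.
\end{enumerate}
\end{fact}
\begin{proof}
(1) A set that is not maximal has a one-tuple improvement. If a repair
$J'$ witnesses that a repair $J$ is not a $g$-repair, then
$J'\setminus J$ is an improvement. Conversely, applying an improvement
and extending the result to a repair gives such a witness. If $r$ is
listed with dominating tuples first, each application increases the
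characteristic vector of $J$ lexicographically, so the process stops.

(2) The condition says that no singleton is an improvement. For width
one, a tuple with the highest label in an improvement is an improvement
by itself.
\end{proof}

\subsection{Consistent query answers}
\begin{definition}[Admissible query]
A Boolean query $q$ is \emph{admissible} if it is computable in
polynomial time and there is a finite set of values, the
\emph{constants} of $q$, such that $q$ has the same truth value on any
two \emph{equivalent} instances. Here two instances are equivalent if
each has a homomorphism to the other that fixes the constants.
\end{definition}
Our conjunctive and Datalog queries are closed and may use constants and
self-joins, but not $\neq$ or $<$. All their Boolean combinations are
admissible, in particular all quantifier-free ground queries.

For an integer $w\geq1$, let $D^w_{F,q}$ be the set of instances with a
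labeling of width at most $w$ in which every $g$-repair satisfies $q$.
The order $P$ is part of the input. By $D^\infty_{F,q}$ we denote the
same problem for arbitrary priorities. As $F$, $q$, and $w$ are fixed,
we measure data complexity. For admissible $q$ all these problems are in
$\Pi^p_2$, by Fact~\ref{fact:imp}(1).

A value is \emph{fresh} if it differs from the constants of $q$ and from
all values used so far. We write $t|S$ for a tuple that agrees with $t$
on $S$ and has distinct fresh values elsewhere. Each use of this
notation draws new values.

\section{Basic properties}
\subsection{Types of dependency sets}
\begin{definition}
Put $B_0=\varnothing$. Given $B_j$, let $\M_j$ be the family of minimal
open supersets of $B_j$, and let $Z_j=\bigcap\M_j$, with $Z_j=U$ if
$\M_j$ is empty. If $|\M_j|=1$, put $B_{j+1}=Z_j^+$ and continue.
Otherwise stop, and put $k=j$, $\M=\M_k$, and $Z=Z_k$. The set $F$ has
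\emph{chain type} if $\M$ is empty, \emph{two-key type} if $\M$ consists
of two keys, and \emph{general type} otherwise.
\end{definition}
The process stops because $B_j\subseteq Z_j\subsetneq B_{j+1}$ whenever
it continues.

\begin{example}
Let $U=ABC$. The set $\{\varnothing\to A,\ B\to C\}$ has chain type. The
set $\{\varnothing\to A,\ B\to C,\ C\to B\}$ has two-key type, with
$k=1$, $\M=\{AB,AC\}$, and $Z=A$. The sets $\{A\to B,\ B\to C\}$ and
$\{A\to B,\ B\to A\}$ have general type, with $k=0$ and $Z=\varnothing$.
\end{example}

The \emph{depth} of an open set $S$, or of a conflict between tuples
that agree exactly on $S$, is the largest $n\leq k$ with
$B_n\subseteq S$.

\begin{proposition}\label{prop:blocks}
Let $j\leq k$.
\begin{enumerate}
\itemsep 0pt
\item If $X\in\M_j$ and $B_j\subseteq S\subsetneq X$, then $S$ is
closed. In particular, an intersection of two or more members of $\M_j$
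is closed.
\item An open set of depth $n$ contains $Z_n$.
\item Whether two tuples that differ on $Z_j$ conflict depends only on
their projections on $Z_j$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (1) is the minimality of $X$. For (2), an open superset of $B_n$
contains a member of $\M_n$. By (2), a set $S\not\supseteq Z_j$ is open
if and only if $Z_n\subseteq S$ and $B_{n+1}\not\subseteq S$ for some
$n<j$. This condition involves only $S\cap Z_j$, which gives (3).
\end{proof}

\subsection{Queries determined by a projection}
\begin{definition}
A query is \emph{determined by} $S\subseteq U$ if it has the same truth
value on any two consistent instances with the same projection on $S$.
\end{definition}
Fix $j\leq k$ and an admissible $q$. For a consistent $K$, form
$K^\circ$ by taking one tuple $t$ from each $Z_j$-block of $K$ and
replacing it by $t|Z_j$. This instance is consistent by
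Proposition~\ref{prop:blocks}(3), and up to renaming it depends only on
the projection of $K$ on $Z_j$. Hence $q$ is determined by $Z_j$ if and
only if it never distinguishes $K$ from $K^\circ$.

\begin{proposition}\label{prop:det}
It is decidable whether a Boolean combination of conjunctive queries is
determined by $Z_j$. If $Z_j\neq U$, a quantifier-free ground query is
determined by $Z_j$ only if it is constant on consistent instances.
\end{proposition}
\begin{proof}
Suppose $q$ has $n$ atoms and distinguishes $K$ from $K^\circ$. For each
conjunctive query in $q$, choose a match in $K$ and a match in
$K^\circ$, whenever these exist. Let $K_1\subseteq K$ consist of the
former matches and of one tuple from each block used by the latter. Then
$q$ distinguishes $K_1$ from $K_1^\circ$, and $|K_1|\leq2n$. Up to
renaming, finitely many such instances have to be tried. For the second
claim, $K^\circ$ contains no tuple mentioned in a ground query, so the
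query cannot distinguish it from the empty instance.
\end{proof}

The next proposition finds a single conflict on which the value of a
query depends. Given a consistent $K$, a tuple $t\in K$, and
$X\in\M_j$, let $K_t$ be the $X$-block of $t$ in $K$, and put
\[
K'=(K\setminus K_t)\cup\{t|X\}.
\]

\begin{proposition}\label{prop:critical}
\leavevmode
\begin{enumerate}
\itemsep 0pt
\item Let $p$ be a tuple with $Z_j\subseteq\ag(p,t)\subseteq X$ whose
values outside $\ag(p,t)$ do not occur in $K$. Then $p$ conflicts with
$u\in K$ if and only if $\ag(p,t)=X$ and $u\in K_t$. In particular, $K'$
is consistent.
\item If $q$ is not determined by $Z_j$, then $K$, $t$, and $X$ can be
chosen so that $q$ distinguishes $K$ from $K'$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) If $u$ and $t$ differ on $Z_j$, then $u$ does not conflict with $p$
because it does not conflict with $t$. Otherwise
$\ag(p,u)=\ag(p,t)\cap\ag(t,u)$ lies between $Z_j$ and $X$, so it is
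open exactly when it equals $X$.

(2) Suppose that no step from $K$ to $K'$ changes the value of $q$. Such
steps preserve consistency and the projection on $Z_j$. Start with any
consistent $K$ and one of its tuples. Perform one step for each
$X\in\M_j$, first on that tuple and then each time on the tuple just
created. The last tuple has, outside $Z_j$, fresh values that occur
nowhere else. Repeat while an original tuple remains. The final instance
contains a copy of $K^\circ$ and maps homomorphically onto it. So $q$
does not distinguish $K$ from $K^\circ$, and it is determined by $Z_j$.
\end{proof}

\subsection{Locality of improvements}
A \emph{swap} for a repair $J$ of $r$ is a consistent subset $I$ of a
$Z_j$-block $b$ of $r$, where $j<k$ and $J\cap b\neq\varnothing$, such
that $I$ and $J\cap b$ differ on $B_{j+1}$ and every tuple of $J\cap b$
is dominated by a tuple of $I$. Note that all tuples of a consistent
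subset of $b$ agree on $B_{j+1}$.

\begin{proposition}\label{prop:swap}
A repair $J$ is a $g$-repair if and only if it has no swap and $J\cap b$
is a $g$-repair of $b$ for every $Z$-block $b$ of $r$ that meets $J$.
\end{proposition}
\begin{proof}
If a $Z_j$-block $b$ meets $J$, then by
Proposition~\ref{prop:blocks}(3) no tuple of $b$ conflicts with
$J\setminus b$. So any improvement of $J\cap b$ within $b$, in
particular a swap, improves $J$.

Conversely, let $I$ improve $J$. As $J$ is maximal, there is a conflict
between $I$ and $J$. Take one of least depth $j$, and let $b$ be its
$Z_j$-block. All conflicts between $I$ and $J$ lie inside $Z_j$-blocks,
so $I\cap b$ improves $J\cap b$. If $j=k$, we are done. If $j<k$, the
two sets differ on $B_{j+1}$. Then every tuple of one conflicts with
every tuple of the other, and $I\cap b$ is a swap.
\end{proof}

\section{Computational properties}
The following is our main result. Its cases are exhaustive, because for
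chain type $Z=U$ and every query is determined by $Z$.

\begin{theorem}\label{thm:main}
Let $F$ be a set of functional dependencies on $R$, let $q$ be an
admissible query, and let $w\geq1$ be an integer.
\begin{enumerate}
\itemsep 0pt
\item If $q$ is determined by $Z$, then $D^w_{F,q}$ is in co-NP. It is
in PTIME if, in addition, $q$ is quantifier-free and ground or is
determined by $Z_0$.
\item If $q$ is not determined by $Z$, and either $w=1$ or $F$ has
two-key type, then $D^w_{F,q}$ is co-NP-complete. Hardness holds for
four linearly ordered labels.
\item If $q$ is not determined by $Z$, $w\geq2$, and $F$ has general
type, then $D^w_{F,q}$ is $\Pi^p_2$-complete. Hardness holds for labels
from $P_8$.
\end{enumerate}
\end{theorem}
We first prove the upper bounds. We then build instances in which it is
hard to tell whether one tuple belongs to some $g$-repair, and finally
connect them to the query.

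\subsection{Upper bounds}\label{sec:upper}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Every swap contains a swap of at most $w$ tuples, one for each maximal
label of $J\cap b$. So the existence of a swap can be tested in
polynomial time.

\emph{Part 2.} It suffices to recognize $g$-repairs in polynomial time.
For $w=1$ we use Fact~\ref{fact:imp}(2). If $\M$ consists of two keys
$X$ and $Y$, the conflicts inside a $Z$-block are those of
$\{X\to U,\ Y\to U\}$. For two key dependencies and arbitrary
priorities, $g$-repair checking is in PTIME \cite{FaKiKo15}. Now apply
Proposition~\ref{prop:swap}.

\emph{Part 1, membership in co-NP.} We show that some $g$-repair
falsifies $q$ if and only if some repair without a swap does. The latter
is an NP condition, and $g$-repairs have no swaps. So let $J$ be a
repair without a swap that falsifies $q$. In every $Z$-block $b$ meeting
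$J$, apply improvements within $b$ until $J\cap b$ becomes a $g$-repair
of $b$. The union $J'$ of the results meets the same $Z$-blocks as $J$.
Hence it is a repair, by Proposition~\ref{prop:blocks}(3), and it
falsifies $q$. In each $Z$-block, every label of $J$ is at most some
label of $J'$. Therefore a swap for $J'$ would be a swap for $J$. By
Proposition~\ref{prop:swap}, $J'$ is a $g$-repair.

\emph{Part 1, membership in PTIME.} Conflicting tuples agree on $Z_0$,
so every repair has the same projection on $Z_0$ as $r$. A query
determined by $Z_0$ can thus be evaluated on any one repair, whatever
the priority.

Let $q$ be quantifier-free and ground. By Proposition~\ref{prop:det} we
may assume $Z=U$, that is, $\M=\varnothing$. The \emph{profile} of a set
of tuples is the pair formed by its set of maximal labels and its set of
tuples mentioned in $q$. There are $O(|P|^w)$ profiles. We compute the
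profiles of the $g$-repairs of each block, from the $B_k$-blocks up to
the single $B_0$-block $r$.
\begin{itemize}
\itemsep 0pt
\item A $B_k$-block is consistent and is its own only $g$-repair.
\item For $j<k$, a $Z_j$-block is a union of $B_{j+1}$-blocks, and
tuples from different ones always conflict. Its $g$-repairs are those
$g$-repairs $J$ of a single $B_{j+1}$-block for which no other of these
blocks contains a consistent set dominating all of $J$. This depends
only on the profile of $J$, and sets of at most $w$ tuples suffice.
\item For $j<k$, a $B_j$-block is a union of $Z_j$-blocks with no
conflicts between them. Its $g$-repairs are the unions of their
$g$-repairs. The profile of a union is a function of the profiles of the
parts, so the blocks can be combined one at a time.
\end{itemize}
The profiles obtained for $r$ give the values of $q$ on all $g$-repairs.
\end{proof}

\subsection{Hard instances}
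In this subsection $|\M|\geq2$.
\begin{definition}[Gadget]
For $Y\in\M$, a \emph{$Y$-gadget} is a labeled instance $G$ with a
distinguished tuple $s$, such that all tuples agree on $Z$ and no other
tuple agrees with $s$ on $Y$. It is \emph{positive} if some $g$-repair
of $G$ contains $s$.
\end{definition}

We describe tuples by coordinates. Suppose that each coordinate is
\emph{paired} with a set of attributes. A vector of coordinates is
encoded as the tuple whose value at $A$ is that vector with every
coordinate blanked out whose paired set contains $A$. Then
\begin{equation}\label{eq:code}
\begin{minipage}{.85\textwidth}
two tuples agree exactly on the intersection of the sets paired with the
coordinates in which their vectors differ.
\end{minipage}
\end{equation}
All paired sets below contain $Z$ and differ from $U$, so distinct
vectors give distinct tuples that agree on $Z$. Every vector has an
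\emph{in-name}, paired with $Y$. Another coordinate is paired with some
$X\in\M\setminus\{Y\}$, and in it $s$ differs from all other vectors. As
$Y\not\subseteq X$, the result is a $Y$-gadget.

\begin{proposition}[One clock]\label{prop:one}
Let $Y\in\M$. From a 3CNF formula $\phi$ one can construct in polynomial
time a $Y$-gadget with labels $1<2<3$ and $\lambda(s)=1$ that is
positive if and only if $\phi$ is satisfiable.
\end{proposition}
\begin{proof}
Besides the in-name we use an \emph{out-name}, paired with some
$X\in\M\setminus\{Y\}$. By \eqref{eq:code}, distinct tuples conflict
exactly when they have the same out-name or the same in-name. The tuples
are listed in Table~\ref{tab:one}. There $c$ ranges over the clauses,
$n$ over the occurrences of literals, and $(n,n')$ over the ordered
pairs of occurrences of complementary literals.
\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
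\hline
tuple & out-name & in-name & label\\
\hline\hline
$s$ & $o_s$ & $i_s$ & 1\\
$f_c$ & $c$ & $i_s$ & 2\\
$t_n$ & the clause of $n$ & $n$ & 2\\
$d_{nn'}$ & $(n,n')$ & $n$ & 3\\
$e_{nn'}$ & $(n,n')$ & $\{n,n'\}$ & 3\\
\hline
\end{tabular}
\caption{\label{tab:one} The gadget for one clock}
\end{table}

\noindent\fbox{$\Rightarrow$}
Let a $g$-repair $J$ contain $s$. Fact~\ref{fact:imp}(2), applied to
$f_c$, shows that $t_n\in J$ for some occurrence $n$ in $c$. Applied to
$d_{nn'}$, it shows that $t_n\in J$ implies $e_{nn'}\in J$. Since
$e_{nn'}$ and $e_{n'n}$ conflict, no two occurrences with $t_n\in J$ are
complementary. Hence $\phi$ is satisfiable.

\noindent\fbox{$\Leftarrow$}
Fix a satisfying valuation and choose one true occurrence in each
clause. Scan the tuples by decreasing label, and keep a tuple if it
conflicts with none kept before. Among tuples of equal label, start with
the $e_{nn'}$ and $t_n$ for chosen $n$. These $e_{nn'}$ are kept and
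exclude the corresponding $d_{nn'}$. So the chosen $t_n$ are kept and
exclude all $f_c$, and $s$ is kept. The result is a $g$-repair by
Fact~\ref{fact:imp}(2).
\end{proof}

\begin{proposition}[Two clocks]\label{prop:two}
Let $Y\in\M$, and suppose that $|\M|\geq3$ or that $\M\setminus\{Y\}$
contains a set that is not a key. From a formula
$\psi=\forall\bar x.\exists\bar y.\phi$ with $\phi$ in 3CNF one can
construct in polynomial time a $Y$-gadget with labels in $P_8$ and
$\lambda(s)=(0,0)$ that is positive if and only if $\psi$ is false.
\end{proposition}
\begin{proof}
We express $\psi$ through the cycles of a digraph, turn cycles into
improvements, and then encode the required conflicts by tuples.

\subsubsection*{The digraph}
The digraph $H$ is a cyclic sequence of \emph{stages}. A stage consists
of internally disjoint directed paths, its \emph{tracks}, leading from
one \emph{junction} vertex to the next. In order, there are:
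\begin{itemize}
\itemsep 0pt
\item a stage for each variable $z$, with two tracks named $z$ and
$\neg z$;
\item a stage with one track, called a bridge;
\item a stage for each clause, with a track for each occurrence of a
literal in it;
\item a second bridge.
\end{itemize}
We mark some inner vertices of tracks. For each occurrence of a literal,
we mark a vertex on its track and a vertex on the track named by the
complementary literal, and call the two \emph{partners}. On each track
named by a literal over $\bar x$ we mark a \emph{gate}. On each bridge
we mark a \emph{border}.

We make all tracks long and of even length. We can then keep the marked
vertices distinct and adjacent neither to each other nor to junctions,
and fix a proper coloring $\chi$ of $H$ by $\{0,1\}$ in which partners
have different colors. Deleting the two arcs that enter the borders
splits $H$ into two halves. Put $h(v)=0$ on the half containing the
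variable stages and $h(v)=1$ on the other. Partners lie in different
halves.

Let $\alpha$ be a valuation of $\bar x$. A gate is \emph{shut} if the
literal naming its track is false under $\alpha$. A simple directed
cycle is \emph{$\alpha$-legal} if it contains no shut gate and no two
partners. Every cycle uses one track of each stage. It is $\alpha$-legal
exactly when its variable tracks form a valuation extending $\alpha$ and
its clause tracks are occurrences true under that valuation. Hence
$\psi$ is false if and only if some $\alpha$ has no $\alpha$-legal
cycle.

\subsubsection*{The conflicts}
The \emph{items} of Table~\ref{tab:two} will become the tuples of the
gadget, with $s=s_0$. There is a guard and a test for every vertex, and
a blocker for every gate.
\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
item & out-name & in-name & label\\
\hline\hline
vertex $v$ & $o_v$ & $i_v$ & $(\chi(v),1)$\\
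arc $uv$ & $o_u$ & $i_v$ & $(\chi(u),2)$\\
guard $g_v$ & $o_{g_v}$ & $i_v$ & $(1-\chi(v),3)$\\
test $f_v$ & $o_v$ & $i_{s_{h(v)}}$ & $(h(v),1)$\\
blocker $b_v$, for a gate $v$ of variable $x$ & $o_v$ & $i_x$ & $(0,1)$\\
hub $s_a$, for $a\in\{0,1\}$ & $o_{s_a}$ & $i_{s_a}$ & $(a,0)$\\
link & $o_{s_1}$ & $i_{s_0}$ & $(0,1)$\\
\hline
\end{tabular}
\caption{\label{tab:two} The gadget for two clocks}
\end{table}

Distinct items conflict when they have the same out-name or the same
in-name. This rule is modified, for all partners $v,v'$, according to
one of three variants.
\begin{enumerate}
\itemsep 0pt
\item[(I)] The names $i_v$ and $i_{v'}$ count as equal, but $v$ and $v'$
do not conflict.
\item[(II)] As in (I), and $o_v$ and $o_{v'}$ also count as equal.
\item[(III)] The arcs entering $v$ and $v'$ conflict as well. Some
further pairs of tests may conflict.
\end{enumerate}
We show that in each variant $s_0$ belongs to a $g$-repair if and only
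if some $\alpha$ has no $\alpha$-legal cycle.

\smallskip\noindent\fbox{$\Rightarrow$}
Let $J$ be a $g$-repair containing $s_0$. We use Fact~\ref{fact:imp}(2)
three times. First, $J$ contains no arc. Indeed, an arc $uv\in J$ would
be the only item of $J$ conflicting with $g_v$, and $g_v$ dominates it.
Second, the link dominates $s_0$, and its other neighbors are $s_1$ and
tests that conflict with $s_0$. So $s_1\in J$, and $J$ contains no test.
Third, $f_v$ dominates $s_{h(v)}$, so $J$ contains an item with the same
out-name as $v$. This is $v$, or $b_v$, or in variant (II) the partner
of $v$. In the last case $v\in J$ too, since $v$ and its partner have
the same neighbors and $J$ is maximal.

The two blockers of a variable conflict. So we can choose $\alpha$ that
shuts every gate whose blocker is in $J$. Then $J$ contains all vertices
other than shut gates.

Suppose that there is an $\alpha$-legal cycle, and let $I$ be its set of
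arcs. The set $I$ is consistent because the cycle contains no two
partners. An item of $J$ conflicting with $I$ is not an arc, so it
shares a name with a vertex $v$ of the cycle. As $v\in J$, this item is
$v$ or, in (I) and (II), its partner $v'$. The arc of the cycle leaving
$v$ dominates $v$. In (I) and (II) the arc entering $v$ dominates $v'$,
since its label is $(1-\chi(v),2)=(\chi(v'),2)$. Thus $I$ improves $J$,
a contradiction.

\smallskip\noindent\fbox{$\Leftarrow$}
Suppose that there is no $\alpha$-legal cycle. Let $J$ consist of both
hubs, all vertices other than shut gates, and the items $b_v$ and $g_v$
for every shut gate $v$. This set is consistent. Assume that it has an
improvement $I$.

If $I$ contains the link, it must also contain a test dominating $s_1$.
Every item outside $J$ except the link conflicts with an item of $J$
that is not a hub. So $I$ dominates an item of time at least $1$, and
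therefore contains an arc or a guard. Say that $g_v$ and the arcs with
head $v$ \emph{enter} $v$. We have shown that some vertex is entered by
an item of $I$.

Let $v$ be any such vertex. It is not a shut gate, since otherwise the
entering item would conflict with $g_v\in J$, which nothing dominates.
So $v\in J$, and $v$ is dominated by an arc or a guard of $I$ whose
clock is $\chi(v)$. Items entering $v$ and arcs leaving its partner have
the other clock. Items entering its partner conflict with $v$ only in
(I) and (II), where they also conflict with the item of $I$ entering
$v$. The only remaining possibility is that $I$ contains an arc leaving
$v$.

The head of that arc is again entered by an item of $I$. So $I$ contains
the arcs of a directed cycle without shut gates. This cycle contains no
two partners, because in every variant the arcs entering partners
conflict. It is $\alpha$-legal, a contradiction. Hence $J$ is a
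$g$-repair.

\subsubsection*{Encoding when some $X\in\M\setminus\{Y\}$ is not a key}
For all partners $v,v'$, identify $i_v$ with $i_{v'}$ and put $o_v$ and
$o_{v'}$ in one class. Every other out-name forms its own class. An item
with out-name $o$, of class $[o]$, and in-name $i$ gets the coordinates
$(o,[o],i)$, paired with $(X^+,X,Y)$. By \eqref{eq:code}, distinct items
agree exactly on the following sets:
\[
\begin{array}{l|ccc}
 & \text{same }o & \text{different }o,\text{ same class}
 & \text{different classes}\\
\hline
\text{same }i & \text{(does not occur)} & X^+ & X\\
\text{different }i & Y & X^+\cap Y & X\cap Y
\end{array}
\]
The sets $X$ and $Y$ are open, while $X^+$ and $X\cap Y$ are closed. The
entry $X^+$ arises only for partners $v,v'$. Indeed, the other items
with out-name $o_v$ or $o_{v'}$ are two arcs with distinct unmarked
heads and two tests of different halves. If $Y\not\subseteq X^+$, then
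$X^+\cap Y$ is closed by Proposition~\ref{prop:blocks}(1), and we obtain
variant (I). Otherwise $X^+\cap Y=Y$, and we obtain variant (II).

\subsubsection*{Encoding when $|\M|\geq3$}
Take distinct $X,W\in\M\setminus\{Y\}$. The coordinates are the
out-name, the in-name, and a \emph{plane}, paired with $(X,Y,W)$. By
\eqref{eq:code} and Proposition~\ref{prop:blocks}(1), two tuples
conflict if and only if they differ in exactly one coordinate.

Place $v$, $g_v$, $f_v$, $b_v$, and the arcs leaving $v$ in plane
$h(v)$. Place $s_a$ in plane $a$ and the link in plane $0$. Then make
the following changes.
\begin{itemize}
\itemsep 0pt
\item For partners $v,v'$ with predecessors $u,u'$, identify $i_v$ with
$i_{v'}$ and $o_u$ with $o_{u'}$.
\item For a border $v$ with predecessor $u$, identify $o_u$ with $o_v$,
and move $g_v$ to the coordinates $(o_v,i_v,2)$.
\item Identify $i_{s_0}$ with $i_{s_1}$.
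\end{itemize}
Each identification merges a name used only in plane $0$ with a name
used only in plane $1$, and no name is merged twice. So within a plane
the conflicts follow the unmodified rule. Items in different planes
conflict when both of their names coincide. The in-names used in several
planes are those of borders, partners, and hubs.
\begin{itemize}
\itemsep 0pt
\item At a border $v$, the items $uv$, $v$, and $g_v$ conflict pairwise,
as the rule demands.
\item At partners $v,v'$, only the two entering arcs have the same
out-name.
\item At the hubs, equal out-names occur for the link and $s_1$, as the
rule demands, and otherwise only for pairs of tests.
\end{itemize}
The unmodified rule demands no other conflict between planes. We obtain
variant~(III).
\end{proof}

\subsection{From a tuple to an arbitrary query}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
As $q$ is not determined by $Z$, we have $|\M|\geq2$.
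Proposition~\ref{prop:critical} with $j=k$ gives $K$, $t$, and
$X_0\in\M$ such that $q$ distinguishes $K$ from
$K'=(K\setminus K_t)\cup\{p\}$, where $p=t|X_0$. These depend only on
$F$ and $q$. Define a set $T$ of tuples, a set $E\in\M$, and a tuple $m$
as follows.
\begin{itemize}
\itemsep 0pt
\item If $q$ is false in $K$, put $T=K_t$, $E=X_0$, and $m=p$.
\item If $q$ is false in $K'$, put $T=\{p\}$, take any
$E\in\M\setminus\{X_0\}$, and put $m=p|E$.
\end{itemize}
In both cases $m$ agrees with each tuple of $T$ exactly on $E$. We use
Proposition~\ref{prop:one} for part 2 and Proposition~\ref{prop:two} for
part 3.

\emph{Short connection.} If the proposition in use applies to some
$Y\in\M\setminus\{E\}$, take this $Y$ and put $s=m|Y$. This is always
possible in part 2. In part 3 it is possible if $|\M|\geq3$ or $E$ is
not a key.

\emph{Long connection.} Otherwise $\M=\{E,X\}$ and $E$ is a key. Since
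$F$ has general type, $X$ is not a key, and so $E\not\subseteq X^+$.
Proposition~\ref{prop:two} applies to $Y=E$. Put
\[
t'=m|X,\qquad m'=m|X^+,\qquad s=m'|Y.
\]

Take the $Y$-gadget $G$ for the input formula. Rename its values,
injectively in each column, so that its distinguished tuple becomes $s$
and all other values become fresh, each used in one column only. Let $r$
consist of $K$, $p$, $m$, $G$, and, if they are defined, $t'$ and $m'$.
Label the tuples outside $G$ as follows:
\[
\begin{array}{l|cccc}
 & K\cup T & m & t' & m'\\
\hline
\text{part 2} & 0 & 1 & & \\
\text{part 3, short} & (1,0) & (1,1) & & \\
\text{part 3, long} & (0,0) & (0,1) & (1,0) & (1,1)
\end{array}
\]

\emph{Conflicts.} All tuples of $r\setminus K$ agree with $t$ on $Z$.
Those created after $m$ agree with each tuple of $T$ on a proper subset
of $E$. Every tuple of $r\setminus K$ other than $p$ agrees with $t$ on
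a proper subset of $X_0$. So, by Proposition~\ref{prop:critical}(1), the
only conflicts involving $K$ are between $K_t$ and $p$. A tuple of
$G\setminus\{s\}$ agrees with each of $p,m,t',m'$ on a proper subset of
$Y$. In the long connection, $\ag(t',m')=X$ is open, while
\[
\ag(m,m')=X^+,\qquad \ag(m,s)=X^+\cap Y,\qquad \ag(t',s)=X\cap Y
\]
are closed. Apart from the conflicts inside $G$ and those between $K_t$
and $p$, the conflicts are therefore those between neighbors on the path
\[
T\prec m\sim s\qquad\text{or}\qquad T\prec m\sim t'\prec m'\sim s.
\]
Here $\sim$ denotes a conflict without priority. When $T=\{p\}$, the
conflicts between $K_t$ and $p$ have no priority either.

\emph{The value of $q$.} Let $J$ be a repair of $r$. If $p\notin J$,
then $K\subseteq J$. Sending each fresh value of column $A$ to $t.A$
maps all tuples of $J\setminus K$ to $t$, so $J$ is equivalent to $K$.
If $p\in J$, then $K'\subseteq J$ and $J\cap K_t=\varnothing$. Sending
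each fresh value of column $A$ to $p.A$ shows that $J$ is equivalent to
$K'$. Consequently, $J$ falsifies $q$ if and only if $T\subseteq J$. It
remains to show that some $g$-repair of $r$ contains $T$ if and only if
$G$ is positive.

\smallskip\noindent\fbox{$\Rightarrow$}
Let $J\supseteq T$ be a $g$-repair. Fact~\ref{fact:imp}(2), applied to
$m$ and, in the long connection, then to $m'$, gives $s\in J$. An
improvement of $J\cap G$ within $G$ avoids $s$. So it conflicts with
nothing outside $G$ and would improve $J$. Hence $J\cap G$ is a
$g$-repair of $G$.

\smallskip\noindent\fbox{$\Leftarrow$}
Let $J_G$ be a $g$-repair of $G$ containing $s$. Let $J$ be the
consistent set $(K\setminus K_t)\cup T\cup J_G$, with $t'$ added in the
long connection. Suppose that $I$ improves $J$. Tuples of $G$ are
dominated only within $G$, so a nonempty $I\cap G$ would improve $J_G$.
Thus $I\cap G=\varnothing$, and $I$ does not dominate $s$. Going back
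along the path, we see that $I$ contains neither $m'$ nor $m$. So $I$
does not dominate $T$ and contains no tuple conflicting with $T$. No
tuple of $r\setminus J$ is left, a contradiction.

\smallskip
So all $g$-repairs of $r$ satisfy $q$ exactly when $\phi$ is
unsatisfiable (part 2) or $\psi$ is true (part 3). These problems are
complete for co-NP and $\Pi^p_2$, respectively.
\end{proof}

The result for one clock transfers to the locally preferred repairs of
\cite{StCh05}. These are built by repeatedly keeping a tuple that no
remaining tuple dominates and discarding the tuples in conflict with it.
\begin{corollary}
If $q$ is admissible and not determined by $Z$, then deciding whether
$q$ holds in all locally preferred repairs is co-NP-complete. Hardness
holds for four linearly ordered labels.
\end{corollary}
\begin{proof}
Locally preferred repairs can be recognized in polynomial time and are
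$g$-repairs \cite{StCh05}. For width one, every $g$-repair is locally
preferred: by Fact~\ref{fact:imp}(2), its tuples can be kept in order of
decreasing label. Now apply Theorem~\ref{thm:main}(2).
\end{proof}

\subsection{Unrestricted priorities}
Without a bound on the width, swaps can be hard to find, and $Z_0$ takes
over the role of $Z$.

\begin{theorem}\label{thm:free}
Let $F$ be a set of functional dependencies on $R$ and let $q$ be
admissible. If $q$ is determined by $Z_0$, then $D^\infty_{F,q}$ is in
PTIME. Otherwise it is
\begin{enumerate}
\itemsep 0pt
\item polynomially equivalent to the same problem without priorities, if
$F$ is equivalent to one dependency;
\item co-NP-complete, if $F$ is equivalent to two key dependencies but
not to one dependency;
\item $\Pi^p_2$-complete in all other cases.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim was shown in Section~\ref{sec:upper}.

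(1) Write the dependency as $X\to X^+$. A repair selects one $X^+$-block
from each $X$-block. Delete, simultaneously, every $X^+$-block all of
whose tuples are dominated from within a single other $X^+$-block. Since
$g$-repairs exist, no $X$-block becomes empty. The $g$-repairs of $r$
are exactly the repairs of what remains. For the converse reduction take
the empty priority.

(2) The assumption says precisely that $k=0$ and $F$ has two-key type.
Then $Z=Z_0$, and hardness follows from Theorem~\ref{thm:main}(2).
Membership follows from the polynomial-time $g$-repair checking of
\cite{FaKiKo15}.

(3) If $k\leq1$ and $\M=\varnothing$, then $F$ is trivial or equivalent
to $Z_0\to B_1$. If $k=0$ and $F$ has general type, we apply
Theorem~\ref{thm:main}(3). The remaining case is $k\geq1$ with
$\M_1\neq\varnothing$. Put $X=Z_0$ and take $Y\in\M_1$, an open superset
of $X^+$. Take $K$, $t$, and $K'$ from Proposition~\ref{prop:critical}
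with $j=0$.

Let $\psi=\forall\bar x.\exists\bar y.\phi$, with $\phi$ a nonempty
3CNF. Put $a=t|X$. Put $e=t|X^+$ if $q$ is false in $K$, and $e=t|X$
otherwise. These two tuples serve only as templates for the following
sets.
\begin{itemize}
\itemsep 0pt
\item For each variable $z$, let $a^z=a|X^+$. The set $\mathcal A$
consists of the tuples $a_\ell=a^z|Y$, for both literals $\ell$ of every
variable $z$.
\item For each $x$ in $\bar x$, let $e^x=e|X^+$. The set $\mathcal E$
consists of the tuples $e_\ell=e^x|Y$, for both literals $\ell$ of every
such $x$, and of a tuple $e_c=e|X^+$ for every clause $c$.
\end{itemize}
Let $r=K\cup\mathcal A\cup\mathcal E$. Inside $\mathcal A$ and inside
$\mathcal E$, exactly the tuples of complementary literals conflict. All
of $\mathcal A$ conflicts with all of $\mathcal E\cup K_t$. All of
$\mathcal E$ conflicts with all of $K_t$ if $q$ is true in $K$. There
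are no other conflicts.

Put $e_\ell\prec a_\ell$, and $e_c\prec a_\ell$ whenever $\ell$ occurs
in $c$. If $q$ is false in $K$, let all of $\mathcal A$ dominate all of
$K_t$. Otherwise let all of $K_t$ dominate all of $\mathcal A$. This
priority is acyclic.

The repairs that meet $\mathcal E$ correspond to the valuations $\alpha$
of $\bar x$: the repair $J_\alpha$ contains all $e_c$ and the $e_\ell$
with $\ell$ true under $\alpha$. Collapsing fresh values column by
column, as before, shows the following.
\begin{itemize}
\itemsep 0pt
\item If $q$ is false in $K$, each $J_\alpha$ is equivalent to $K$.
Every other repair meets $\mathcal A$, is equivalent to $K'$, and
satisfies $q$.
\item If $q$ is true in $K$, each $J_\alpha$ is equivalent to $K'$.
Every other repair either is $K$, or meets $\mathcal A$ and is improved
by $K_t$.
\end{itemize}
In both cases, $q$ holds in all $g$-repairs if and only if every
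$J_\alpha$ has an improvement. Every tuple outside $J_\alpha$ conflicts
with a tuple of $J_\alpha\cap\mathcal E$, and those are dominated only
from $\mathcal A$. So an improvement meets $\mathcal A$ and, being
consistent, lies inside it. A consistent subset of $\mathcal A$ improves
$J_\alpha$ exactly when its literals include those true under $\alpha$
and meet every clause. Hence every $J_\alpha$ has an improvement if and
only if $\psi$ is true.
\end{proof}

The invariance of the query cannot be dropped from either theorem.
\begin{example}
Take the dependencies of Example~\ref{ex:intro} and the query ``$R$ has
at least two tuples'', which is not determined by $Z_0=Z=\varnothing$.
It fails in some $g$-repair exactly when $r$ is empty or contains an
undominated tuple that conflicts with all the others. This can be
checked in polynomial time.
\end{example}

\section{Related work}
We discuss results on the complexity of preferred repairs and the
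sources of the techniques used above.

Theorems~\ref{thm:main} and~\ref{thm:free} strengthen the
$\Pi^p_2$-completeness theorem of \cite{StCh05}. In \cite{StChMa12} that
framework is extended to denial constraints, and quantifier-free ground
queries are shown to be tractable for one dependency per relation. The
argument for Theorem~\ref{thm:free}(1) rests on the description of
repairs by clusters used there.

The closest classification is that of Fagin, Kimelfeld, and Kolaitis
\cite{FaKiKo15}. For unrestricted priorities, they prove that $g$-repair
checking is in PTIME if the dependencies are equivalent to one
dependency or to two keys, and co-NP-complete otherwise. We use their
algorithm for two keys. Their theorem concerns repair checking and does
not involve queries. Its boundary reappears in Theorem~\ref{thm:free},
while the boundary for bounded width lies elsewhere. Encoding conflicts
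tuple by tuple, with cases according to minimal left-hand sides, follows
\cite{FaKiKo15,LiKiRo18}, and the encodings based on \eqref{eq:code} are
of that kind. Chain type corresponds to the left-hand-side chains that
govern the counting of repairs \cite{LiKiWi21}.

Kimelfeld, Livshits, and Peterfreund \cite{KiLiPe16} prove that
uniqueness of the $g$-repair is $\Pi^p_2$-complete for
$\{A\to B,\ \varnothing\to C\}$. The last reduction in
Theorem~\ref{thm:free} uses conflict graphs of the same shape, adapted
to an arbitrary admissible query.

Priorities of width one are the score-structured priorities of
\cite{LiKi17}, for which the usual notions of preferred repair coincide.
Bienvenu and Bourgaux \cite{BiBo20} review the resulting
co-NP-completeness results for DL-Lite knowledge bases, and show that
$\Pi^p_2$-hardness in that setting survives when the priority is
transitive. These results establish hardness for some constraints and
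some query. They do not classify the dependency sets or the queries.

The digraph in Proposition~\ref{prop:two} adapts the reduction from
satisfiability to paths with forbidden pairs of vertices
\cite{GaMaOs76}. Proposition~\ref{prop:critical} is in the spirit of the
dissociation arguments that Amarilli and Ceylan \cite{AmCe19} use for
homomorphism-closed queries on probabilistic graphs.

Without priorities, consistent answers under primary keys are classified
for self-join-free conjunctive queries in \cite{KoWi15}. Fontaine
\cite{Fo13} shows that such a dichotomy for unions of conjunctive
queries would imply the dichotomy for conservative constraint
satisfaction. Our lower bounds avoid this difficulty, because the query
only has to detect the outcome of one conflict.

\section{Conclusions and future work}
For functional dependencies on one relation and admissible queries, we
separated the $\Pi^p_2$-complete cases of preferred consistent answers
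from those in co-NP, for each fixed width and for unrestricted
priorities. Table~\ref{tab:summary} gives the results for
quantifier-free ground queries that are not constant on consistent
instances. Its first row is due to \cite{StChMa12}. Its last three rows
hold for every admissible query not determined by $Z$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
$F$, up to equivalence & width $1$ & fixed width $\geq2$ & unrestricted\\
\hline\hline
one dependency & PTIME & PTIME & PTIME\\
other chain type & PTIME & PTIME & $\Pi^p_2$-complete\\
two-key type, $k=0$ & co-NP-complete & co-NP-complete & co-NP-complete\\
two-key type, $k>0$ & co-NP-complete & co-NP-complete & $\Pi^p_2$-complete\\
general type & co-NP-complete & $\Pi^p_2$-complete & $\Pi^p_2$-complete\\
\hline
\end{tabular}
\caption{\label{tab:summary} Complexity by dependencies and width}
\end{table}

Several questions remain. For bounded width and a non-ground query
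determined by $Z$ but not by $Z_0$, we proved only membership in co-NP.
This case does not arise when $k=0$. A finer classification of it would
include the priority-free problem for one key and queries with
self-joins, which Theorem~\ref{thm:free}(1) also leaves unclassified.

Two clocks are necessary for $\Pi^p_2$-hardness unless the polynomial
hierarchy collapses, but we do not claim that eight labels are. It would
be interesting to find the minimal hard label orders for each set of
dependencies, and to treat queries with built-in comparisons.

\end{document}
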